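# The Best Sketch Placement: Sharp Bias and a Cube-Root Rule in Gaussian-Target Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

The position of a sketch inside a Langevin drift changes the stationary bias. For $Q_\mu=\operatorname{diag}(\mu,1,\dots,1)$, Paek showed that the drifts $PQx$ and $Q^{1/2}PQ^{1/2}x$ have $W_2$ errors $\Theta(\mu^{-1/2})$ and $\Theta(1)$ at fixed dimension, sketch size, and step size. We determine the error for every precision $Q$, every commuting placement, and every commuting quadratic cost. For steps up to an absolute fraction of the stability threshold, it is within an absolute factor of an explicit covariance expression, and the factor tends to one in high effective dimension. For Paek's two drifts on $Q_\mu$, the Euclidean estimate covers the entire stability region. We also prove that every unbiased linear sketch of rank $m$ has error at least $\frac{\eta}{4m}(\operatorname{tr}Q^{1/3})^{3/2}$ at step size $\eta$. Up to an absolute fraction of the threshold, the drift $Q^{1/3}PQ^{2/3}x$ is optimal among all such sketches within an absolute factor. It can beat both earlier placements by powers of the dimension.

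## 1 Introduction

A sketched gradient can be correct on average and still shift the law that a Langevin chain samples. We ask how large this shift is, and which sketch makes it smallest.

The target is $\pi=\mathcal N(0,Q^{-1})$ on $\mathbb R^d$. Let $P=m^{-1}\sum_{l=1}^m u_lu_l^\top$, where the $u_l$ are independent standard Gaussian vectors. A *placement* is a matrix $R\succ0$ commuting with $Q$. It defines the chain

$$X_{k+1}=X_k-\eta\,RP_kR^{-1}QX_k+\sqrt{2\eta}\,\xi_k, \tag{1}$$

with independent copies $P_k$ of $P$ and independent $\xi_k\sim\mathcal N(0,I)$. Paek [8] studies Model A, where $R=I$, and Model B, where $R=Q^{1/2}$.

The main result there [8, Theorem 4.2] fixes $d\ge2$, $m$, and $\eta<2m/(m+d+1)$. It shows that on $Q_\mu$ the invariant laws have errors $\Theta(\mu^{-1/2})$ and $\Theta(1)$ as $\mu\downarrow0$, with constants depending on $(d,m,\eta)$. That paper leaves open the sharp step-size dependence and the error in the whitened metric.

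We strengthen this result in three ways.

1. **The error for general spectra and placements.** Theorem 4.1 gives one coupling of the invariant law with $\pi$ that is nearly optimal in every eigendirection at once. Its step-size condition does not involve the condition number.

2. **Models A and B at every stable step.** Corollaries 4.2 and 4.3 order the whitened errors up to a constant and make Paek's theorem uniform in all parameters. For example, on $Q_\mu$ with $\eta\le m/(m+d+1)$,

$$W_2(\nu_A,\pi)\asymp\frac{\eta d}{m\sqrt\mu}+\eta\sqrt d\Big(1+\frac dm\Big),\qquad W_2(\nu_B,\pi)\asymp\eta\sqrt d\Big(1+\frac dm\Big), \tag{2}$$

with absolute constants.

3. **The optimal sketch.** Theorem 5.1 gives a lower bound for all unbiased linear sketches of expected rank at most $m$, whatever their distribution. Theorem 5.2 matches it with a Gaussian placement. For the Euclidean cost, that placement is $R=Q^{1/3}$.

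**Relation to existing results.** The stability region and the covariances of A and B come from [8], which traces them to work on least-squares SGD. The covariance lower bound on $W_2$ is Gelbrich's [5]. With exact gradients the invariant law is Gaussian and sharp rates are available; see Perbost et al. [11]. Sketching destroys Gaussianity, so the difficulty here is the matching upper bound.

The closest general upper bound is that of Paulin and Whalley [10, Theorem 1], which is first order in $\eta$ for strongly log-concave targets. On $Q_\mu$ it requires $\eta=O(\mu m/d)$. It also carries a factor $\mu^{-1/2}$ that, by (2), is absent from the error of B. Xiong and Rao [14] obtain first-order bounds for gradient noise that is sub-Gaussian uniformly in the state, which excludes (1).

We borrow from [9, 10] the idea of coupling each perturbed innovation to a Gaussian one. We also use the Stein-kernel inequality of Ledoux et al. [6], and Knothe–Rosenblatt transport as in Talagrand [13].

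Safaryan et al. [12] conjugate sketches by a smoothness matrix in optimization and prove a trade-off between variance and rank. Unbiased low-rank approximations of least variance are found in [1, 2], and Liu [7] optimizes their mean-square growth under iteration. Our inequality (22) belongs to this circle of ideas. Minimizing stationary bias is a different problem: among placements, the one-step variance under $\pi$ is minimized by $Q^{1/4}$ rather than $Q^{1/3}$.

## 2 Placements and their common stability region

Let $K\succ0$ commute with $Q$ and $R$. Since $P$ is rotation invariant in law, we may take

$$Q=\operatorname{diag}(\lambda_i),\qquad R^2=\operatorname{diag}(\gamma_i),\qquad K=\operatorname{diag}(\kappa_i).$$

Put $L=\max_i\lambda_i$ and

$$W_K(\nu,\pi)^2=\inf\ \mathbb E\sum_i\kappa_i(X_i-Y_i)^2,$$

with the infimum over couplings of $\nu$ and $\pi$. Thus $W_I=W_2$, and $W_Q$ is the whitened distance. We write $\|\cdot\|_p$ for the $L^p$ norm. The letter $C$ and the symbol $\asymp$ involve only absolute constants.

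Set

$$t=\frac\eta{2m},\qquad b_i=1-(m+1)t\lambda_i,\qquad \rho_i=\frac{t\lambda_i}{b_i},\qquad z=1-\sum_i\rho_i. \tag{3}$$

By [8, Theorem 2.1 and its proof], products of independent copies of $I-\eta PQ$ decay geometrically in mean square exactly when

$$\min_i b_i>0\quad\text{and}\quad z>0. \tag{4}$$

The update matrix of (1) is $M_k=R(I-\eta P_kQ)R^{-1}$, so (4) is the stability condition for every placement. We assume it whenever we discuss (1). The series

$$X=\sqrt{2\eta}\sum_{j\ge0}M_{-1}\cdots M_{-j}\,\xi_{-j-1} \tag{5}$$

then converges in $L^2$. Its law $\nu_R$ is centered and invariant. Running two chains with the same innovations shows that (1) converges weakly to $\nu_R$ from any initial law.

The placement enters through

$$q_i=\frac{\rho_i/\gamma_i}{\sum_j\rho_j/\gamma_j},\qquad s_i=\frac{\rho_i}{zq_i},\qquad p_i=\rho_i+zq_i,\qquad r_i=\frac{1+s_i}{b_i}. \tag{6}$$

Both $(q_i)$ and $(p_i)$ sum to one, and $s_i$ is proportional to $\gamma_i$. With $\bar s_i=s_i/(1+s_i)$ we have $\rho_i=p_i\bar s_i$. Model A has $s_i=(1-z)/z$. Model B has $s_i=t\lambda_iH/z$, where $H=\sum_jb_j^{-1}$.

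To a state $x$ we attach

$$w_i=\lambda_i\sqrt{t/s_i}\;x_i,\qquad n_i=w_i^2,\qquad n=\sum_in_i .$$

Finally, let $\chi\sim\chi^2_m/m$, and put $A_i=1-\eta\lambda_i\chi$ and $\delta_i=2\eta\lambda_ib_i$. Direct calculation gives

$$0<\delta_i<1,\qquad \eta^2\lambda_i^2/m=\delta_i\rho_i,\qquad \mathbb EA_i^2=1-\delta_i(1-\rho_i). \tag{7}$$

Parts (b) and (c) below adapt the variance formulas and the shared-noise coupling of [8] to general $R$.

**Proposition 2.1 (One step and stationary variances).**

(a) *A step of (1) from $x$ can be generated by drawing $\chi$, and then a Gaussian vector with mean $(A_ix_i)_i$ and covariance $2\eta\Sigma$, where*

$$\Sigma=\operatorname{diag}(1+\chi s_in)-\chi\big(\sqrt{s_is_j}\,w_iw_j\big)_{i,j}. \tag{8}$$

(b) *Under $\nu_R$ we have $\mathbb En_i=p_i$ and $c_i:=\mathbb EX_i^2=r_i/\lambda_i$.*

(c) *Some coupling of $\nu_R$ and $\pi$ satisfies $\mathbb E(X_i-Y_i)^2\le(r_i-1)/\lambda_i$ for all $i$.*

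*Proof.* Multiplying $R$ by a scalar does not change (1), so take $\gamma_i=s_i/t$. Then $w=R^{-1}Qx$. For $w\ne0$, split each $u_l$ into its components along and orthogonal to $w$. Given the parallel components, $Pw$ is Gaussian with mean $\chi w$ and covariance $\frac\chi m(nI-ww^\top)$, where $\chi=m^{-1}\sum_l(u_l^\top w)^2/n$. Adding the thermal noise proves (a). The case $w=0$ is immediate.

Let primes denote the next step. Given $(x,\chi)$, the vector $w'$ is Gaussian with mean $(A_iw_i)_i$ and covariance

$$\Omega=\operatorname{diag}(\omega_i)-\frac{\eta^2\chi}{m}Qww^\top Q,\qquad \omega_i=\delta_i(zq_i+\rho_i\chi n). \tag{9}$$

Together with (7), this gives

$$\mathbb E[n_i'\mid x]-p_i=(1-\delta_i)(n_i-p_i)+\delta_i\rho_i(n-1). \tag{10}$$

At stationarity, $\mathbb En_i-p_i=\rho_i(\mathbb En-1)$. Summing over $i$ gives $\mathbb En=1$, and (b) follows.

For (c), let $\bar X$ be the conditional expectation of (5) given the thermal noises. It has independent centered Gaussian coordinates with variances $\bar c_i=[\lambda_i(1-\eta\lambda_i/2)]^{-1}\ge\lambda_i^{-1}$. Put $Y_i=\bar X_i/\sqrt{\lambda_i\bar c_i}$. Then $Y\sim\pi$ and $\mathbb EX_iY_i=\sqrt{\bar c_i/\lambda_i}\ge\lambda_i^{-1}$. Expanding the square proves (c). $\square$

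In any coupling, $\|X_i-Y_i\|_2\ge\|X_i\|_2-\|Y_i\|_2$. This gives the covariance lower bound

$$W_K(\nu_R,\pi)\ge\mathcal L_K:=\Big(\sum_i\kappa_ie_i^2\Big)^{1/2},\qquad e_i=\frac{\sqrt{r_i}-1}{\sqrt{\lambda_i}}. \tag{11}$$

When $r_i$ is close to one, $e_i^2$ is quadratic in $r_i-1$, whereas the bound in (c) is linear. We close this gap under the condition

$$\rho:=\max_i\rho_i\le\varepsilon_0z^2. \tag{12}$$

Here $\varepsilon_0\in(0,1/2]$ is an absolute constant, chosen small enough in the proofs of Lemma 3.1 and Theorem 4.1. The remaining discrepancy is measured by

$$\varepsilon=\max_iq_i+\rho/z^2,$$

which is at most $2$ under (12).

**The range of (12).** Since $\rho\le1-z$, the condition holds whenever $1-z\le\varepsilon_0/4$. Define the normalized step $\vartheta=t\big((m+1)L+\operatorname{tr}Q\big)$. Stability forces $\vartheta<2$. Conversely, if $\vartheta<1$, then $\min_ib_i>0$ and

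$$z\min_ib_i\ge1-\vartheta. \tag{13}$$

So $\vartheta\le\varepsilon_0/4$ implies both (4) and (12), and this covers an absolute fraction of the stability interval.

More is covered when the effective rank $\operatorname{tr}Q/L$ is large. Suppose $\eta$ is a fraction $\beta<1$ of the stability threshold. Then $b_i\ge1-\beta$, and $z\ge1-\beta$ because $\rho_i/\eta$ increases with $\eta$. Since $t\operatorname{tr}Q\le1$, we get $\rho/z^2\le(1-\beta)^{-3}L/\operatorname{tr}Q$.

## 3 Three estimates for the non-Gaussian part

The step in Proposition 2.1(a) differs from a diagonal Gaussian autoregression in three respects. The quantity $n$ fluctuates, the covariance has a rank-one correction, and $\chi$ is random. We give one estimate for each.

Since $\eta\lambda_i<2$, $\delta_i\le2\eta\lambda_i$, and $\|\chi-1\|_8\le C/\sqrt m$, we have

$$\|A_i^2-\mathbb EA_i^2\|_4+\delta_i\|\chi-1\|_4\le C\eta\lambda_i/\sqrt m=C\sqrt{\delta_i\rho_i}. \tag{14}$$

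**Lemma 3.1 (Concentration of the sketched norm).** *Under (12), the stationary chain satisfies $\mathbb E(n-1)^2\le C\varepsilon$.*

*Proof.* Start the chain from $\mathcal N(0,\operatorname{diag}(c_i))$. All moments are then finite at finite times, and (10) gives $\mathbb En_i(k)=p_i$ for every $k$. Fix a horizon $k_*$ and set

$$\sigma=\max_{k\le k_*}\|n(k)-1\|_2,\qquad \hat p_i=p_i+\rho_i\sigma,\qquad y_i=\hat p_i+\max_{k\le k_*}\|n_i(k)\|_2 .$$

Note that $zq_i+\rho_i\|n(k)\|_2\le\hat p_i$ for $k\le k_*$.

Let $D_i(k)=n_i(k)-\mathbb E[n_i(k)\mid X_{k-1}]$. We claim that, for deterministic $h_i\ge0$ and $1\le k\le k_*$,

$$\Big\|\sum_ih_iD_i(k)\Big\|_2^2\le C\sum_ih_i^2\delta_i\hat p_iy_i+C\Big(\sum_ih_i\sqrt{\delta_i\rho_i}\;y_i\Big)^2. \tag{15}$$

To prove this, split the variance by conditioning on $\chi$. The variance formula for a Gaussian quadratic form, together with $\Omega\preceq\operatorname{diag}(\omega_i)$, gives

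$$\operatorname{Var}\Big(\sum_ih_in_i'\,\Big|\,x,\chi\Big)\le\sum_ih_i^2\big(4\omega_iA_i^2n_i+2\omega_i^2\big).$$

The variable $\chi$ is independent of $x$, and its moments are bounded uniformly in $m$. Hence $\|\omega_iA_i^2\|_2+\|\omega_i\|_2\le C\delta_i\hat p_i$, and Cauchy–Schwarz yields the first term of (15). Next,

$$\mathbb E[n_i'\mid x,\chi]-\mathbb E[n_i'\mid x]=(A_i^2-\mathbb EA_i^2)\,n_i+\delta_i(\chi-1)\,\rho_i(n-n_i).$$

By (14), this has $L^2$ norm at most $C\sqrt{\delta_i\rho_i}\,y_i$. The triangle inequality yields the second term.

Put $D_i(0)=n_i(0)-p_i$. Iterating (10) gives

$$n_i(k)-p_i=\rho_i\sum_{j=0}^{k-1}\delta_i(1-\delta_i)^j\big(n(k-1-j)-1\big)+\mathcal M_i(k), \tag{16}$$

where $\mathcal M_i(k)=\sum_{j=0}^k(1-\delta_i)^jD_i(k-j)$.

Fix a set of coordinates $J$. Increments at different times are orthogonal, and the initial term contributes at most $2\sum_{i\in J}p_i^2$ to the variance of $\sum_{i\in J}\mathcal M_i(k)$. For the other terms, apply (15) with $h_i=(1-\delta_i)^j\mathbf 1_{i\in J}$ and sum over $j$. Using $\sum_j\delta_i(1-\delta_i)^{2j}\le1$ and Minkowski's inequality in $\ell^2$, we obtain

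$$\Big\|\sum_{i\in J}\mathcal M_i(k)\Big\|_2\le C\Big(\sum_{i\in J}\hat p_iy_i\Big)^{1/2}+C\sqrt\rho\sum_{i\in J}y_i .$$

With $J=\{i\}$, equation (16) now gives

$$y_i\le2\hat p_i+C\sqrt{\hat p_iy_i}+C\sqrt\rho\,y_i .$$

For small $\varepsilon_0$, this implies $y_i\le C\hat p_i$. Taking all coordinates in $J$ and summing (16) then gives

$$\sigma\le(1-z)\sigma+C\Big(\sum_i\hat p_i^2\Big)^{1/2}+C\sqrt\rho\sum_i\hat p_i .$$

Since $\hat p_i=zq_i+\rho_i(1+\sigma)$, it follows that

$$\sigma\le C\max_i\sqrt{q_i}+C\frac{\sqrt\rho}{z}(1+\sigma).$$

By (12), the last occurrence of $\sigma$ can be absorbed, so $\sigma^2\le C\varepsilon$. This bound does not depend on $k_*$. It passes to $\nu_R$ by weak convergence and lower semicontinuity. $\square$

The next two couplings are triangular: the cost in coordinate $i$ involves only coordinates $j\le i$. Once the coordinates are sorted by $s_i$, a strongly perturbed direction cannot add to the cost of a weakly perturbed one.

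**Lemma 3.2 (Rank-one correction).** *Let $f\in\mathbb R^d$ satisfy $\sum_jf_j^2\le1$. There is a coupling of $Z\sim\mathcal N(0,I-ff^\top)$ and $G\sim\mathcal N(0,I)$, measurable in $f$, such that*

$$\mathbb E(Z_i-G_i)^2\le4f_i^2\sum_{j\le i}f_j^2\qquad\text{for all }i.$$

*Proof.* Let $T$ be lower triangular, with $T_{ij}=f_if_j$ for $j<i$ and $T_{ii}=f_i^2/2$. Then $T+T^\top=ff^\top$, and $I-T$ is invertible. Take a standard Gaussian $G'$ independent of $Z$. The vector $Z+TG'$ has covariance $(I-T)(I-T)^\top$, so $G=(I-T)^{-1}(Z+TG')$ is standard Gaussian. Since $Z-G=-T(G+G')$, we have $\|Z_i-G_i\|_2\le2(\sum_jT_{ij}^2)^{1/2}$. $\square$

We use the one-dimensional case of [6, Proposition 3.1]. If a centered variable $Z$ satisfies $\mathbb E[Z\psi(Z)]=\mathbb E[\tau(Z)\psi'(Z)]$ for all smooth test functions $\psi$, then

$$W_2\big(\operatorname{Law}(Z),\mathcal N(0,1)\big)^2\le\mathbb E(\tau(Z)-1)^2. \tag{17}$$

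**Lemma 3.3 (Diagonal scale mixtures).** *Let $V_1,\dots,V_d$ be possibly dependent random variables, bounded below by a positive constant, with $\mathbb EV_i=1$ and $\|V_i-1\|_4\le\tau_i$. Let $Z_i=\sqrt{V_i}\,\xi_i$, where $\xi$ is standard Gaussian and independent of $V$. Then there is a standard Gaussian vector $G^*$, a function of $Z$, such that*

$$\mathbb E(Z_i-G_i^*)^2\le32\,\tau_i^2\sum_{j\le i}\tau_j^2\qquad\text{for all }i.$$

*Proof.* Let $G_i^*$ be the image of $Z_i$ under the increasing map that sends its conditional law given $Z_{<i}$ to $\mathcal N(0,1)$. Then $G^*$ is standard Gaussian, and each conditional coupling is optimal. By Gaussian integration by parts, the conditional law satisfies the hypothesis of (17) with $\tau=\mathbb E[V_i\mid Z_{\le i}]$.

Let $\phi_v$ be the density of $\mathcal N(0,\operatorname{diag}(v_1,\dots,v_i))$, and put $\bar\phi=\mathbb E\phi_V$. Since $\mathbb E(V_i-1)=0$,

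$$\mathbb E(Z_i-G_i^*)^2\le\mathbb E\big(\mathbb E[V_i-1\mid Z_{\le i}]\big)^2=\int\frac{\big(\mathbb E[(V_i-1)(\phi_V-\bar\phi)]\big)^2}{\bar\phi}.$$

Factor $\phi_V-\bar\phi$ as a difference of squares. Apply Cauchy–Schwarz, using $\mathbb E(\phi_V^{1/2}+\bar\phi^{1/2})^2\le4\bar\phi$. The integral is then at most

$$4\,\mathbb E\big[(V_i-1)^2\,\mathsf h(\phi_V,\bar\phi)^2\big],\qquad\text{where}\quad\mathsf h(f,g)^2=\int(\sqrt f-\sqrt g)^2 .$$

For Gaussian densities,

$$\mathsf h(\phi_v,\phi_{\mathbf 1})^2=2-2\prod_{j\le i}\Big(\frac{2\sqrt{v_j}}{1+v_j}\Big)^{1/2}\le2\sum_{j\le i}\frac{(\sqrt{v_j}-1)^2}{1+v_j}\le2\sum_{j\le i}(v_j-1)^2 .$$

The triangle inequality through $\phi_{\mathbf 1}$ and convexity of $\mathsf h^2$ give

$$\mathsf h(\phi_V,\bar\phi)^2\le4\sum_{j\le i}\big[(V_j-1)^2+\tau_j^2\big].$$

Finally, $\mathbb E[(V_i-1)^2(V_j-1)^2]\le\tau_i^2\tau_j^2$, which completes the proof. $\square$

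## 4 A sharp formula for the sampling error

**Theorem 4.1 (One coupling for all eigendirections).** *Let $Q$, $R$, $d$, $m$, and $\eta$ satisfy (4) and (12). There is a coupling of $X\sim\nu_R$ and $Y\sim\pi$ such that*

$$e_i^2\le\mathbb E(X_i-Y_i)^2\le(1+C\varepsilon)\,e_i^2\qquad\text{for every }i.$$

*Consequently, for every $K\succ0$ commuting with $Q$ and $R$,*

$$\mathcal L_K^2\le W_K(\nu_R,\pi)^2\le(1+C\varepsilon)\,\mathcal L_K^2. \tag{18}$$

*Proof.* Order the coordinates so that $s_1\le\dots\le s_d$. We will use $p_i\le\varepsilon$ and the elementary bound

$$\frac{us_i}{1+us_i}\le(1+u)\,\bar s_i\qquad(u\ge0). \tag{19}$$

*Step 1: coupling to a diagonal chain.* Start independently from $X(0)\sim\nu_R$ and $\tilde X(0)\sim\mathcal N(0,\operatorname{diag}(c_i))$. At each step, compute $w$ and $n$ from the current $X$, draw a fresh $\chi$, and put

$$f_i=\Big(\frac{\chi s_i}{1+\chi s_in}\Big)^{1/2}w_i .$$

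The ordering gives $\sum_{j\le i}f_j^2\le\chi s_in/(1+\chi s_in)<1$. Draw $(Z,G)$ from Lemma 3.2 and update

$$X_i'=A_iX_i+\sqrt{2\eta(1+\chi s_in)}\;Z_i,\qquad \tilde X_i'=A_i\tilde X_i+\sqrt{2\eta\big(1+\chi s_i(1-p_i)\big)}\;G_i .$$

By (8), $X$ is a stationary copy of (1).

Write $X_i'-\tilde X_i'=A_i(X_i-\tilde X_i)+\sqrt{2\eta}\,\Delta_i$. Given the past and $\chi$, the variable $\Delta_i$ is centered. Under the same conditioning, Lemma 3.2 and (19) give

$$(1+\chi s_in)\,\mathbb E(Z_i-G_i)^2\le4s_i\bar s_i\,\chi n_i(1+\chi n).$$

Comparing both square roots with $\sqrt{1+\chi s_i}$ and using (19) again,

$$\Big(\sqrt{1+\chi s_in}-\sqrt{1+\chi s_i(1-p_i)}\Big)^2\le s_i\bar s_i\,\chi(1+\chi)\big(|n-1|+p_i\big)^2 .$$

Separating the cases $n\le2$ and $n>2$ shows that $n_in\le2n_i+4(n-1)^2$. Since $\chi$ is independent of the current state, Lemma 3.1 yields $\mathbb E\Delta_i^2\le C\varepsilon s_i\bar s_i$.

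Put $\delta_i'=\delta_i(1-\rho_i)\ge\delta_i/2$. The cross term vanishes, so (7) gives

$$\mathbb E(X_i'-\tilde X_i')^2=(1-\delta_i')\,\mathbb E(X_i-\tilde X_i)^2+2\eta\,\mathbb E\Delta_i^2 .$$

Since $2\eta/\delta_i=c_i/(1+s_i)$, we conclude that

$$\limsup_{k\to\infty}\ \mathbb E\big(X_i(k)-\tilde X_i(k)\big)^2\le C\varepsilon\,c_i\bar s_i^2. \tag{20}$$

*Step 2: the diagonal chain is nearly Gaussian.* Each $G$ is standard Gaussian given the past and the current $\chi$. Hence $\tilde X(0)$, the variables $\chi$, and the vectors $G$ are mutually independent. Given all the $\chi$'s, the vector $\tilde X(k)$ therefore has law $\mathcal N(0,\operatorname{diag}(c_iV_i(k)))$, where $V_i(0)=1$ and

$$V_i'=A_i^2V_i+B_i,\qquad B_i=\delta_i\,\frac{1+\chi s_i(1-p_i)}{1+s_i}.$$

In particular, $V_i\ge\delta_i/(1+s_i)$. Also $\mathbb EB_i=\delta_i(1-p_i\bar s_i)=\delta_i'$. Thus $\mathbb EV_i(k)=1$ and

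$$V_i'-1=(1-\delta_i')(V_i-1)+\big[(A_i^2-\mathbb EA_i^2)V_i+B_i-\mathbb EB_i\big].$$

The bracket is a martingale difference. By (14), its $L^4$ norm is at most $C\sqrt{\delta_i\rho_i}\,(1+\|V_i-1\|_4)$.

For martingale differences $D_j$, Burkholder's inequality [3] gives $\|\sum_jD_j\|_4^2\le C\sum_j\|D_j\|_4^2$. So the maximum $\tau_i$ of $\|V_i(k)-1\|_4$ over any finite horizon satisfies

$$\tau_i^2\le C\,\frac{\delta_i\rho_i}{\delta_i'}(1+\tau_i)^2\le C\rho_i(1+\tau_i)^2 .$$

For small $\varepsilon_0$, this gives $\tau_i^2\le C\rho_i=Cp_i\bar s_i$, uniformly in the horizon. Lemma 3.3 now provides a standard Gaussian vector $G^*(k)$ with

$$\mathbb E\Big(\frac{\tilde X_i(k)}{\sqrt{c_i}}-G_i^*(k)\Big)^2\le Cp_i\bar s_i\sum_{j\le i}p_j\bar s_j\le C\varepsilon\,\bar s_i^2 .$$

*Step 3: rescaling.* The pairs $(X(k),G^*(k))$ have fixed marginals, so a subsequence converges weakly to a coupling $(X,G^*)$ of $\nu_R$ and $\mathcal N(0,I)$. By (20), Step 2, and lower semicontinuity,

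$$\mathbb E\big(X_i/\sqrt{c_i}-G_i^*\big)^2\le C\varepsilon\,\bar s_i^2\qquad\text{for all }i.$$

Set $Y_i=G_i^*/\sqrt{\lambda_i}$. Expanding both squares gives the identity

$$\mathbb E(X_i-Y_i)^2=e_i^2+\frac{\sqrt{r_i}}{\lambda_i}\,\mathbb E\big(X_i/\sqrt{c_i}-G_i^*\big)^2 .$$

Since $r_i\ge1+s_i$, we have $\bar s_i\le1-r_i^{-1}\le2(\sqrt{r_i}-1)/\sqrt{r_i}$. The last term is therefore at most $C\varepsilon e_i^2$. $\square$

For Models A and B, condition (12) can largely be removed.

**Corollary 4.2 (The whole stability region).** *Assume only (4), and let $Q\succ0$ be arbitrary.*

(a) $W_K(\nu_A,\pi)\asymp\mathcal L_K^A$ *for every $K\succ0$ commuting with $Q$.*

(b) $W_Q(\nu_B,\pi)\asymp\mathcal L_Q^B\ge\mathcal L_Q^A$. *In particular,* $W_Q(\nu_A,\pi)\le C\,W_Q(\nu_B,\pi)$.

(c) $\mathcal L_I^B\le W_2(\nu_B,\pi)\le C\,(dL/\operatorname{tr}Q)^{1/2}\,\mathcal L_I^B$.

*Proof.* We first compare the whitened lower bounds, using the spectral crossing of [8, Theorem 3.1]. By (6), both models have $\sum_ir_i=H/z$, and

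$$r_i^B-r_i^A=\frac{t\lambda_iH-(1-z)}{zb_i}.$$

As $\lambda_i$ increases, this difference changes sign at most once, from negative to positive, while $r_i^A=1/(zb_i)$ increases. Concavity therefore gives

$$\sum_i\Big(\sqrt{r_i^B}-\sqrt{r_i^A}\Big)\le\sum_i\frac{r_i^B-r_i^A}{2\sqrt{r_i^A}}\le0 .$$

Since $\mathcal L_Q^2=H/z+d-2\sum_i\sqrt{r_i}$, we get $\mathcal L_Q^B\ge\mathcal L_Q^A$.

It remains to prove the upper bounds. If $1-z\le\varepsilon_0/4$, they follow from Theorem 4.1. Otherwise we use the coupling of Proposition 2.1(c), together with

$$e_i^2\ge\frac{\theta_i}{4}\cdot\frac{r_i-1}{\lambda_i},\qquad \theta_i=1-r_i^{-1}.$$

For A we have $\theta_i\ge1-z$, which proves (a).

For B we have $W_Q^2\le H/z$. On the other hand, $H\ge d$ gives

$$\mathcal L_Q^B\ge\sqrt{H/z}-\sqrt d\ge(1-\sqrt z)\sqrt{H/z}.$$

This proves (b).

For (c), note that $tHL\ge1-z$. Hence $s_i\ge(1-z)\lambda_i/L$ and $\theta_i\ge\bar s_i\ge(1-z)\lambda_i/(2L)$. Both $\theta_i$ and $(r_i-1)/\lambda_i=t(H/z+m+1)/b_i$ increase with $\lambda_i$. Chebyshev's sum inequality gives

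$$(\mathcal L_I^B)^2\ge\frac{(1-z)\operatorname{tr}Q}{8dL}\sum_i\frac{r_i-1}{\lambda_i}\ge\frac{\varepsilon_0\operatorname{tr}Q}{32\,dL}\,W_2(\nu_B,\pi)^2.\qquad\square$$

Appendix A shows that the ratio in (c) can be of order $\sqrt d$. Thus (12) cannot simply be dropped from Theorem 4.1.

**Corollary 4.3 (The one-flat-direction family).** *Let $Q=Q_\mu$, with $d\ge2$ and $0<\mu\le1$. For both A and B, at every stable step size,*

$$1\le\frac{W_2(\nu,\pi)^2}{\mathcal L_I^2}\le1+C\min\Big\{1,\frac1{dz^2}\Big\}.$$

*If $\eta\le m/(m+d+1)$, then (2) holds.*

*Proof.* In both models, $\rho_i$ and $q_i$ attain their maxima on the $d-1$ stiff coordinates. These maxima are therefore at most $2/d$, and $\varepsilon\le4/(dz^2)$. If (12) holds, apply Theorem 4.1. If it fails, then $1/(dz^2)\ge\varepsilon_0/2$, and we apply Corollary 4.2 with $dL/\operatorname{tr}Q\le2$.

If $\eta\le m/(m+d+1)$, then $\vartheta\le1/2$, so $b_i,z\ge1/2$ by (13). Thus $s_i^A\asymp td$, $s_i^B\asymp td\lambda_i$, and $r_i\le C$. It follows that $e_i\asymp(s_i+\eta\lambda_i)/\sqrt{\lambda_i}$. Summing the squares gives (2). $\square$

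## 5 An optimal placement among all sketches

Now let $\Pi$ be any random $d\times d$ matrix with square-integrable entries, $\mathbb E\Pi=I$, and $\mathbb E\operatorname{rank}\Pi\le m$. Its law may depend on $Q$, $K$, and $\eta$, and it need have no symmetry. Consider

$$X_{k+1}=X_k-\eta\,\Pi_kQX_k+\sqrt{2\eta}\,\xi_k, \tag{21}$$

where the $\Pi_k$ are independent copies of $\Pi$, independent of the thermal noise and the initial state. This class contains every placement, importance-weighted coordinate sampling in any basis, and rescaled random projections.

Put

$$\alpha_i=(\kappa_i\lambda_i)^{1/3},\qquad\Lambda=\sum_i\alpha_i,\qquad \mathcal B_K=\frac\eta4\max\Big\{\frac{\Lambda^{3/2}}m,\ \sqrt{\operatorname{tr}(KQ)}\Big\}.$$

**Theorem 5.1 (Lower bound for every sketch).** *Let $\eta>0$, and let $\nu$ be an invariant law of (21) with finite second moment. Put $r_i=\lambda_i\int x_i^2\,d\nu$. Then $r_i>1$ for all $i$,*

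$$\sum_i\frac{\lambda_ir_i}{r_i-1}\le\frac{2m}{\eta},\qquad\text{and}\qquad W_K(\nu,\pi)\ge\mathcal B_K .$$

*Proof.* Let $\Theta$ be the second-moment matrix of $\nu$. It satisfies $\Theta\succeq2\eta I$, but it need not be diagonal. Put $F=Q\Theta Q$ and $U=\frac\eta2\mathbb E[\Pi F\Pi^\top]$. Unbiasedness gives $U\succeq\frac\eta2F\succ0$. Stationarity reads $Q\Theta+\Theta Q=2(I+U)$. Hence $U_{ii}=r_i-1>0$ and

$$F=Q+N\circ U,\qquad N_{ij}=\frac{2\lambda_i\lambda_j}{\lambda_i+\lambda_j},$$

where $\circ$ is the entrywise product.

Let $Z=\sqrt{\eta/2}\;U^{-1/2}\Pi F^{1/2}$ and $\bar Z=\mathbb EZ$. Then $\mathbb EZZ^\top=I$. Every square matrix $M$ satisfies $\operatorname{tr}M\le\sqrt{\operatorname{rank}M}\,\|M\|_F$. By Cauchy–Schwarz,

$$\|\bar Z\|_F^2=\mathbb E\operatorname{tr}(\bar Z^\top Z)\le\sqrt m\,\big(\mathbb E\|\bar Z^\top Z\|_F^2\big)^{1/2}=\sqrt m\,\|\bar Z\|_F .$$

Equivalently,

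$$\operatorname{tr}(U^{-1}F)\le2m/\eta. \tag{22}$$

The matrix $N$ is positive semidefinite, because it is the Gram matrix of the functions $u\mapsto\sqrt2\lambda_ie^{-\lambda_iu}$ in $L^2(0,\infty)$. Fiedler's inequality [4] states that $U\circ U^{-1}\succeq I$ for every real symmetric $U\succ0$. Also $(U^{-1})_{ii}\ge1/U_{ii}$. Therefore

$$\operatorname{tr}(U^{-1}F)=\sum_i\lambda_i(U^{-1})_{ii}+\operatorname{tr}\big(N\,(U\circ U^{-1})\big)\ge\sum_i\frac{\lambda_i}{r_i-1}+\sum_i\lambda_i .$$

With (22), this proves the first inequality.

Define $e_i$ from these $r_i$ as in (11), so that $W_K(\nu,\pi)^2\ge\sum_i\kappa_ie_i^2$. For $r>1$ we have $r/(r-1)\ge1/(2(\sqrt r-1))$. The first inequality thus gives $\sum_i\sqrt{\lambda_i}/e_i\le4m/\eta$. By Hölder's inequality,

$$\Lambda=\sum_i(\kappa_ie_i^2)^{1/3}\Big(\frac{\sqrt{\lambda_i}}{e_i}\Big)^{2/3}\le W_K(\nu,\pi)^{2/3}\Big(\frac{4m}\eta\Big)^{2/3}.$$

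This gives the first term of $\mathcal B_K$.

For the second term, $U_{ii}\ge\frac\eta2F_{ii}$ gives $r_i(1-\eta\lambda_i/2)\ge1$. Hence $\sqrt{r_i}\ge1+\eta\lambda_i/4$, and so $e_i\ge\eta\sqrt{\lambda_i}/4$. $\square$

**Theorem 5.2 (The cube-root placement is optimal).** *Let $R=Q^{1/3}K^{-1/6}$ and $d_K=\Lambda/\max_i\alpha_i$. If $\vartheta\le\varepsilon_0/4$, then*

$$\mathcal B_K\le W_K(\nu_R,\pi)\le\Big(1+C\vartheta+C\min\Big\{1,\frac m{d_K}\Big\}\Big)\,\mathcal B_K .$$

*Thus this placement minimizes the error over all chains (21) within an absolute factor. The factor tends to one as $\vartheta\to0$ and $m/d_K\to0$.*

*Proof.* The lower bound is Theorem 5.1. For this placement, $\lambda_i/\gamma_i=\alpha_i$ and $\gamma_i\sqrt{\kappa_i/\lambda_i}=\sqrt{\alpha_i}$. By (6) and (13),

$$s_i\le\frac{t\gamma_i\Lambda}{1-\vartheta},\qquad q_i\le\frac{1}{(1-\vartheta)\,d_K},\qquad \rho\le1-z\le\vartheta .$$

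So (12) holds, and $\varepsilon\le C(\vartheta+1/d_K)$. Next,

$$\sqrt{r_i}-1\le\frac{r_i-1}2=\frac{s_i+(m+1)t\lambda_i}{2b_i}.$$

The triangle inequality in $\ell^2$ gives

$$\mathcal L_K\le\frac{\eta}{4(1-\vartheta)^2}\Big[\frac{\Lambda^{3/2}}m+\frac{m+1}m\sqrt{\operatorname{tr}(KQ)}\Big].$$

Since $\operatorname{tr}(KQ)=\sum_i\alpha_i^3\le\Lambda^3/d_K^2$, the right side is at most

$$(1-\vartheta)^{-2}\big(1+2\min\{1,m/d_K\}\big)\,\mathcal B_K .$$

Now apply (18). $\square$

The resulting drift is $Q^{1/3}PQ^{2/3}x$ for the Euclidean metric and $Q^{1/6}PQ^{5/6}x$ for the whitened metric.

**A power-law spectrum.** Take $\lambda_j=j^{-4}$ for $1\le j\le d$. Fix $m$ and $\eta$ with $t(m+3)\le\varepsilon_0/4$, so that $\vartheta\le\varepsilon_0/4$ for every $d$. As $d\to\infty$, Model A has $e_j^2=\Theta(j^4)$ and Model B has $e_j^2=\Theta(\min\{d,d^2j^{-4}\})$. For $K=I$, the sum $\Lambda=\sum_jj^{-4/3}$ stays bounded. Theorems 4.1 and 5.2 give the following errors of the invariant laws.

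| Drift | Euclidean $W_2$ error |
|---|---|
| $PQx$ | $\Theta(d^{5/2})$ |
| $Q^{1/2}PQ^{1/2}x$ | $\Theta(d^{5/8})$ |
| $Q^{1/3}PQ^{2/3}x$ | $\Theta(1)$ |

The three chains have the same mean drift, sketch rank, and stability region.

## 6 Discussion

Under (12), the variance profile determines the transport error in every eigendirection up to a factor $1+C\varepsilon$. The rank of a sketch limits which profiles can occur, and optimizing against that limit produces the exponent $1/3$.

The formula is asymptotically exact when $\varepsilon\to0$. In fixed small dimension we determine the error only up to an absolute constant, which we have not optimized. Near the stability boundary, the covariance expression can underestimate the Euclidean error of B, and we do not determine that error for general spectra.

All results concern stationary bias for Gaussian targets. They do not account for the cost of applying fractional powers of $Q$. Theorem 5.1 does not cover methods that reuse past gradients, adapt the sketch to the state, or modify the thermal noise.

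## A Why stability alone is not enough for Model B

**Proposition A.1 (Failure near the boundary).** *Fix $d\ge2$ and $m=1$. The supremum of $W_2(\nu_B,\pi)^2/(\mathcal L_I^B)^2$, over all $Q\succ0$ and all stable $\eta$, is at least $(d+2)/3$.*

*Proof.* Let $Q=\operatorname{diag}(\mu,\dots,\mu,1)$ and fix $s>0$. Stability implies $\rho_d=\eta/(2-2\eta)<1$, so $\eta<2/3$. Across the stability interval, $s_1=\mu tH/z$ varies continuously from $0$ to $\infty$. Choose $\eta$ so that $s_1=s$, and let $\mu\downarrow0$. Constants in $O(\cdot)$ may depend on $d$ and $s$.

Since $tH$ is bounded, $z\to0$. Hence $\rho_d\to1$, $\eta\to2/3$, and $b_d\to1/3$. It follows that $\mu c_i\to1+s$ for $i<d$, that $\mu c_d\to3s$, and that

$$\mu(\mathcal L_I^B)^2\to(d-1)(\sqrt{1+s}-1)^2+3s .$$

The stationary process $y=Q^{1/2}X$ satisfies

$$y'=y-\eta QPy+\sqrt{2\eta}\,Q^{1/2}\xi,$$

and $\|y_i\|_2=O(1)$ for $i<d$. Its last coordinate gives

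$$\|y_d\|_{3/2}\le\|1-\eta P_{dd}\|_{3/2}\,\|y_d\|_{3/2}+O(1).$$

The variable $|1-\frac23P_{dd}|$ is nonconstant and has $L^2$ norm one, so its $L^{3/2}$ norm is strictly less than one. Therefore $\|y_d\|_{3/2}=O(1)$.

For $i<d$, iterating the recursion gives $y_i=\bar y_i+\zeta_i$, where

$$\bar y_i=\sqrt{2\eta\mu}\sum_{j\ge0}(1-\eta\mu)^j(\xi_{-j-1})_i,\qquad \zeta_i=-\eta\mu\sum_{j\ge0}(1-\eta\mu)^j\big((P_{-j-1}-I)\,y(-j-1)\big)_i .$$

Here $\|\bar y_i\|_2\to1$. The terms of $\zeta_i$ are martingale differences in chronological order. For such terms, Burkholder's inequality gives $\mathbb E|\sum_jD_j|^{3/2}\le C\sum_j\mathbb E|D_j|^{3/2}$. Thus $\mathbb E|\zeta_i|^{3/2}=O(\sqrt\mu)$.

Take any coupling of $X$ with $Y\sim\pi$, and extend the probability space to carry this decomposition. For $i<d$, Hölder's inequality gives

$$\mu\,\mathbb EX_iY_i\le\|\bar y_i\|_2+\|\zeta_i\|_{3/2}\,\|\sqrt\mu\,Y_i\|_3=1+o(1).$$

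Also $\mu\,\mathbb EX_dY_d\le\mu\sqrt{c_d}=o(1)$. Both bounds are uniform over couplings, so

$$\liminf_{\mu\downarrow0}\ \mu\,W_2(\nu_B,\pi)^2\ge(d-1)s+3s .$$

Divide by the limit of $\mu(\mathcal L_I^B)^2$ and let $s\downarrow0$. $\square$
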